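\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{On Removing the Total Variation Bound in Fokker-Planck Control of Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Parkinson and Roy state an existence theorem and a Pontryagin minimum principle for Fokker-Planck control of an epidemic, over time-dependent controls whose total variation is bounded a priori. We study when the bound can be removed. Our coefficients are smooth in the state, the drift is affine in the control, and the diffusion may degenerate. If the diffusion matrix is affine in the control and the control cost is convex, then for square integrable data an optimal control exists among all measurable controls. If the cost is also strongly convex and the data have three Sobolev derivatives in total, optimal controls are Lipschitz, a large bound is inactive, and the minimum principle holds. Our main result is that, under separability and linear independence assumptions met by the SIR model, these conditions on the diffusion and the cost are necessary. If affinity or convexity fails, then for some horizon and data no measurable control satisfies the minimum principle. If only strong convexity fails, the same is true of controls of bounded variation. For the noise simulated by Parkinson and Roy, localized by a cutoff, and a locally Gaussian initial law, the first failure occurs on every horizon for an open set of costs.
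\end{abstract}

\maketitle

\section{Introduction}

Interventions against an epidemic are planned with uncertain knowledge of both its size and its evolution. Fokker-Planck control accounts for this by optimizing over the law of a stochastic model. The computed policy is usually a solution of the Pontryagin optimality system, so it matters whether an optimal policy exists and whether it solves that system.

For controls in the drift there is a well-developed theory, including the minimum principle of Breitenbach and Borz\`i \cite{BB} and the existence results and optimality conditions of Aronna and Tr\"oltzsch \cite{AT}. In epidemic models the control also changes the noise, and recent work handles this by building compactness into the problem. Parkinson and Roy \cite{PR} treat a stochastic susceptible-infected-recovered (SIR) model with time-dependent controls of total variation at most $M$. They state that an optimal control exists \cite[Theorem 3.1]{PR} and that it minimizes the Hamiltonian at almost every time \cite[Theorem 3.2]{PR}. Their sequel on feedback controls \cite{PR2} imposes a Lipschitz bound, and Ani\c ta and Di Persio \cite{AD} smooth the control before it enters the coefficients.

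The two theorems of \cite{PR} make opposite demands on $M$. The existence proof needs the bound, while the needle variations used for the minimum principle may violate it. We show when both conclusions hold without the bound. We work in any dimension, with coefficients that are smooth in the state, a drift that is affine in the control, and no ellipticity.

Existence holds, in particular for square integrable data, if the diffusion matrix is affine in the control and the control cost is convex (theorem \ref{thm:exist}). If the cost is strongly convex and the initial law and state costs have three Sobolev derivatives between them, then optimal controls are uniformly Lipschitz and every large $M$ is inactive (theorem \ref{thm:lip}). This allows discontinuous state costs, and also non-affine noise that is small relative to the convexity of the cost.

Our main result, theorem \ref{thm:main}, is the converse. It concerns models in which the controls enter the cost and the noise separately, through finitely many spatial profiles satisfying a linear independence condition. For these, existence for all horizons and data is \emph{equivalent} to affine diffusion and convex cost. Validity of the minimum principle for large $M$, for all horizons and data, is \emph{equivalent} to affine diffusion and strongly convex cost. The general counterexamples have short horizons. For the noise simulated in \cite{PR}, with a spatial cutoff and a locally Gaussian initial law, we find on every horizon an open set of costs for which the optimality system has no solution at all (theorem \ref{thm:sir}). Thus \cite[Theorem 3.2]{PR} is false as stated, for every $M$.

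The sufficient conditions adapt classical arguments. Relaxation is due to Young, Filippov \cite{Fil} and Warga \cite{War}; Pogodaev \cite{Pog} applied it to continuity equations. Exact increment formulas appear in \cite{BB,CPSA,PR}. Lipschitz regularity from strong convexity goes back to Hager \cite{Hag}, and commutator formulas for bilinear systems are used in \cite{ED}. As for necessity, convexity is known to be needed for lower closure \cite{Bru}, and Sussmann \cite{Sus} observed that any measurable control can be made time-optimal by a choice of smooth dynamics. Here the dynamics and the control cost are given. Moreover the state cost is linear in the density, so the quadratic tracking term of the usual nonexistence examples is unavailable. We replace it by prescribing the adjoint state, and we use Goh's transformation \cite{Goh,ABK} to locate all solutions of the optimality system. To our knowledge the resulting characterization is new.

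Section \ref{sec:model} sets up the problem. Sections \ref{sec:analysis} and \ref{sec:nec} prove sufficiency and necessity, section \ref{sec:results} treats the SIR model, and section \ref{sec:concl} lists open questions. Some proofs are deferred to an appendix.

\section{The controlled model and its Fokker-Planck equation}\label{sec:model}

In \cite{PR} the state is $x=(S,I)$, and the control $u=(\alpha,v,\eta)$ consists of contact reduction, vaccination and treatment. With positive rates $b,\beta,\gamma,\delta$, the drift is
\begin{equation}\label{eq:sir}
F(x,u)=\big(b-(1-\alpha)\beta SI-(v+\delta)S,\ \ (1-\alpha)\beta SI-(\gamma+\eta+\delta)I\big).
\end{equation}
More generally, we consider $dX=F(X,u(t))\,dt+\sigma(X,u(t))\,dW$ in $\R^d$. Controls take values in a compact rectangle $R_U\subset\R^m$ with nonempty interior. For $w\in R_U$ the generator is
\[
L_w=F(x,w)\cdot\nabla+a(x,w):\nabla^2,\qquad F=F_0+\sum_{i=1}^m w_iF_i,\qquad a=\tfrac12\sigma\sigma^T\ge0 .
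\]
Our standing assumptions are that $F_i\in C_b^\infty(\R^d;\R^d)$, that $w\mapsto a(\cdot,w)$ is continuous into $C_b^j$ for every $j$, and that the control cost $\ell:R_U\to\R$ is continuous. If a bounded domain is invariant, as assumed in \cite{PR}, smooth coefficients may be cut off outside it.

Let $U_\infty$ be the set of measurable maps $[0,T]\to R_U$. Let $U_M$ be the subset whose components have essential variation at most $M$ on $(0,T)$. A \emph{relaxed control} is a measurable family $\nu=(\nu_t)$ of probability measures on $R_U$, and we identify $u\in U_\infty$ with $(\delta_{u(t)})$. Convergence of relaxed controls means convergence of $\iint\psi\,d\nu_t\,dt$ for every $\psi\in L^1(0,T;C(R_U))$. The set $\cR$ of relaxed controls is compact and metrizable, and ordinary step controls are dense in it \cite[Ch.~IV]{War}.

Given $\nu\in\cR$, put $L(t)=\int L_w\,\nu_t(dw)$. The state and adjoint equations are
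\begin{equation}\label{eq:FP}
\partial_tf=L^*f,\quad f(0)=f_0;\qquad\qquad -\partial_tq=Lq+G,\quad q(T)=K .
\end{equation}
Our $q$ is the negative of the adjoint in \cite{PR}. We write $\|\cdot\|_s$ for the norm of $H^s=H^s(\R^d)$.

\begin{proposition}\label{prop:wp}
Let $s\in\mathbb Z$, $K\in H^s$ and $G\in L^\infty(0,T;H^s)$. The adjoint equation has a unique weakly continuous $H^s$-valued solution, and
\[
\sup_t\|q(t)\|_s\le C_s\Big(\|K\|_s+\int_0^T\|G\|_s\,dt\Big).
\]
The same holds for the forward equation, with or without a source. The constant depends only on $s$, $d$, bounds for the coefficients and their derivatives, and an upper bound for $T$.
\end{proposition}

\begin{proof}
For $s\ge1$ this follows from Duhamel's formula and the deterministic case of \cite[Theorem 2.1]{GGK}. That theorem gives unique solvability in $H^s$, with estimates in $H^0,\dots,H^s$, for any second order operator with nonnegative principal part whose coefficients are measurable in $t$ and bounded with all their $x$-derivatives. The forward and backward solution operators are adjoint to each other, so both are also bounded on $H^{-s}$. For $s\le0$, existence follows by density, and uniqueness by testing against smooth solutions of the other equation.
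\end{proof}

We say that $(f_0,G,K)$ are \emph{data of order $j$} if $f_0$ is a probability measure and, for some $s\in\mathbb Z$,
\begin{equation}\label{eq:data}
f_0\in H^s,\qquad K\in H^{j-s},\qquad G\in L^\infty(0,T;H^{j-s}).
\end{equation}
An $L^2$ density with bounded, compactly supported costs has order $0$. The same costs with $f_0\in H^3$ have order $3$. Every probability measure lies in $H^{-d}$, so with smooth compactly supported costs it has every order.

For data of order $0$ the cost is
\[
J(\nu)=\int_0^T\Big(\int\ell\,d\nu_t+\ip{f(t)}{G(t)}\Big)dt+\ip{f(T)}K .
\]
For data of order $2$ the Hamiltonian is $H(t,w)=\ell(w)+\ip{f(t)}{L_wq(t)}$. We call $\nu$ an \emph{extremal} if, with $f,q$ corresponding to $\nu$,
\begin{equation}\label{eq:PMP}\tag{PMP}
\int H(t,w)\,\nu_t(dw)=\min_{w\in R_U}H(t,w)\quad\text{for a.e. }t .
\end{equation}
For ordinary controls this is the conclusion of \cite[Theorem 3.2]{PR}.

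We use two identities. If the data have order $2$, $f'$ is the state of $\nu'$ and $q$ is the adjoint of $\nu$, then
\begin{equation}\label{eq:incr}
J(\nu')-J(\nu)=\int_0^T\!\!\int\big[\ell(w)+\ip{f'}{L_wq}\big](\nu'_t-\nu_t)(dw)\,dt .
\end{equation}
If $P$ is a differential operator of order at most $j$ with coefficients in $C_b^\infty(\R^d)$, and the data have order $j+1$, then
\begin{equation}\label{eq:comm}
\frac{d}{dt}\ip f{Pq}=\ip f{[L,P]q}-\ip f{PG}.
\end{equation}
For smooth data these follow by differentiating $\ip{f'}q$ and $\ip f{Pq}$. The general case follows by mollifying the data and applying proposition \ref{prop:wp}, since $[L,P]$ has order at most $j+1$.

\section{Analysis of the control problem without a variation bound}\label{sec:analysis}

\begin{theorem}\label{thm:exist}
Let the data have order $0$.
\begin{itemize}
\item[(a)] $J$ attains its minimum on $\cR$ and on each $U_M$, $M<\infty$. As $M\to\infty$, $\min_{U_M}J$ decreases to $\inf_{U_\infty}J=\min_\cR J$.
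\item[(b)] If $a$ is affine in $w$ and $\ell$ is convex, then $J$ attains its minimum on $U_\infty$.
\item[(c)] If the data have order $2$, every minimizer over $\cR$ or over $U_\infty$ is an extremal.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\nu^n\to\nu$, with states $f_n$, and let $s$ be as in \eqref{eq:data}. The $f_n$ are bounded in $H^s$ and uniformly Lipschitz in $H^{s-2}$. Along a subsequence, therefore, $f_n(t)$ converges weakly in $H^s$ to some $f(t)$ for every $t$. For $\varphi\in C_c^\infty$ the set $\{L_w\varphi:w\in R_U\}$ is compact in $H^{-s}$, so
\begin{equation}\label{eq:unif}
\int_0^T\sup_w|\ip{f_n-f}{L_w\varphi}|\,dt\to0 .
\end{equation}
We may thus pass to the limit in
\[
\ip{f_n(t)}\varphi=\ip{f_0}\varphi+\int_0^t\!\!\int\ip{f_n(t')}{L_w\varphi}\,\nu^n_{t'}(dw)\,dt'.
\]
By uniqueness $f$ is the state of $\nu$, and the whole sequence converges. Hence $J$ is continuous on $\cR$. Now $\cR$ is compact, $U_M$ is compact in $L^1$ by Helly's theorem and so also in $\cR$, and $\bigcup_MU_M$ is dense. This proves (a).

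Under the hypotheses of (b), replacing $\nu_t$ by its barycenter preserves the state and, by Jensen's inequality, does not raise the cost.

For (c), a minimizer over $U_\infty$ minimizes over $\cR$ by (a). Let $\nu$ be a minimizer over $\cR$. Apply \eqref{eq:incr} to $(1-\eps)\nu+\eps\nu'$, divide by $\eps$, and let $\eps\to0$. The weak convergence of the states gives $\iint H\,d(\nu'_t-\nu_t)\,dt\ge0$. Take $\nu'_t=\delta_w$ on an arbitrary measurable set of times and $\nu'_t=\nu_t$ elsewhere. Letting $w$ range over a countable dense set gives \eqref{eq:PMP}.
\end{proof}

\begin{remark}\label{rem:ell}
Suppose instead that $a$ is uniformly elliptic on a bounded Lipschitz domain $\Omega$, with zero flux on $\partial\Omega$. Then all of theorem \ref{thm:exist} holds for $L^2$ data, provided only that $F_i\in L^\infty$ and $w\mapsto a(\cdot,w)$ is continuous into $W^{1,\infty}$. Indeed, put $V=H^1(\Omega)$ and define $L_w:V\to V'$ by $\ip f{L_w\varphi}=\int_\Omega(fF-\nabla\cdot(af))\cdot\nabla\varphi$. Lions' theorem gives unique $f,q$, bounded in $L^2(0,T;V)\cap H^1(0,T;V')$ uniformly in the control, and this space embeds compactly in $L^2(0,T;L^2)$ \cite[Ch.~III]{Sho}. Approximating the compact set $\{L_w\varphi\}\subset V'$ by finitely many elements of $L^2$ gives \eqref{eq:unif} for $\varphi\in V$. Integration by parts in time gives \eqref{eq:incr}. The proof is then unchanged, with weak convergence in $L^2(0,T;V)$ used in (c).
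\end{remark}

\begin{theorem}\label{thm:lip}
Let the data have order $3$, with $s$ as in \eqref{eq:data}. Assume that $w\mapsto a(\cdot,w)$ is $C^2$ into every $C^j_b$, and let $\Gamma$ be the supremum of $\|\partial_e^2L_w\|_{H^{2-s}\to H^{-s}}$ over $w\in R_U$ and unit directions $e\in\R^m$. Assume that $\ell-\frac\mu2|w|^2$ is convex, where
\begin{equation}\label{eq:small}
\mu>\Gamma\,C_sC_{2-s}\|f_0\|_s\Big(\|K\|_{2-s}+\int_0^T\|G\|_{2-s}\,dt\Big).
\end{equation}
Then there is $\Lambda$ such that every relaxed extremal is an ordinary $\Lambda$-Lipschitz control. Consequently $J$ attains its minimum on $U_\infty$. For $M\ge\Lambda T$, the minimizers over $U_M$ are exactly the minimizers over $U_\infty$, and they satisfy \eqref{eq:PMP}.
\end{theorem}

If $a$ is affine in $w$, then $\Gamma=0$ and \eqref{eq:small} only asks that $\mu>0$.

\begin{proof}
Let $\mu'>0$ be the difference of the two sides of \eqref{eq:small}. By proposition \ref{prop:wp}, $H(t,\cdot)-\frac{\mu'}2|w|^2$ is convex. So $H(t,\cdot)$ has a unique minimizer $u(t)$, an extremal satisfies $\nu_t=\delta_{u(t)}$ a.e., and $H(t,w)-H(t,u(t))\ge\frac{\mu'}2|w-u(t)|^2$.

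Fix $t,t'$ and put $P=L_{u(t')}-L_{u(t)}$. Adding the growth inequalities at $t$ and $t'$ and using \eqref{eq:comm}, we get
\[
\mu'|u(t)-u(t')|^2\le\ip f{Pq}(t)-\ip f{Pq}(t')\le C|t-t'|\,|u(t)-u(t')|,
\]
with $C$ independent of the extremal. Take $\Lambda=C/\mu'$. The other claims follow from theorem \ref{thm:exist}.
\end{proof}

\section{Necessity of the convexity conditions}\label{sec:nec}

We make two structural assumptions.
\begin{itemize}
\item[(H1)] The cost is $\ell(w)=\sum_i\ell_i(w_i)$ with Lipschitz $\ell_i$, and
\[
a(x,w)=A_0(x)+\sum_{j=1}^k\rho_j(w)A_j(x),\qquad \rho(w)=\sum_{i=1}^m\rho^i(w_i)\in\R^k,
\]
with $k\ge0$, continuous $\rho^i$ and symmetric $A_j\in C_b^\infty$.
\item[(H2)] On some open set $O$, the fields $F_1,\dots,F_m$ are linearly independent over $\R$, and so are $A_1,\dots,A_k$. For each $i$, either $\rho^i$ is injective or $F_iF_i^T$ is not a constant linear combination of $A_1,\dots,A_k$ on $O$.
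\end{itemize}
For separable Lipschitz costs, these hold for the SIR model of section \ref{sec:results}. They also hold, after a cutoff, for the SIRS model of \cite{PR2} with time-dependent controls.

By \emph{test costs} we mean $K\in C_c^\infty(O)$ and a bounded measurable map $G$ from $[0,T]$ into a finite-dimensional subspace of $C_c^\infty(O)$. \emph{Test data} consist of test costs and a probability density $f_0\in C_c^\infty(O)$. They have every order.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2). The following are equivalent.
\begin{itemize}
\item[(A1)] $a$ is affine in $w$ and $\ell$ is convex.
\item[(A2)] For every $T$ and all data of order $0$, $J$ attains its minimum on $U_\infty$.
\item[(A3)] For every $T$ and all test data, some $u\in U_\infty$ satisfies \eqref{eq:PMP}.
\end{itemize}
The following are also equivalent.
\begin{itemize}
\item[(B1)] $a$ is affine in $w$ and $\ell$ is strongly convex.
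\item[(B2)] For every $T$ and all data of order $3$, the minimizers over $U_M$ satisfy \eqref{eq:PMP} once $M$ is large enough.
\item[(B3)] For every $T$ and all test data, some control of bounded variation satisfies \eqref{eq:PMP}.
\end{itemize}
\end{theorem}

Put $n=m+k$ and $\theta(w)=(w,\rho(w))\in\R^n$. Then
\[
L_w=B_0+\theta(w)\cdot B,\qquad B=(F_1\cdot\nabla,\dots,F_m\cdot\nabla,\ A_1:\nabla^2,\dots,A_k:\nabla^2).
\]
Up to a term independent of $w$, the Hamiltonian is $\ell(w)+p(t)\cdot\theta(w)$, where $p_j=\ip f{B_jq}$. The key lemma says that $p$ can be prescribed for all extremals at once, provided the prescribed Hamiltonian grows quadratically away from a line.

\begin{lemma}\label{lem:rigid}
Let $f_0$ be a probability measure, $e\in\R^n$ and $E=e\cdot B$. Suppose that
\begin{equation}\label{eq:indep}
B_1^*f_0,\ \dots,\ B_n^*f_0,\ (E^2)^*f_0\quad\text{are linearly independent distributions on }O.
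\end{equation}
Let $\bar p:[0,1]\to\R^n$ be Lipschitz, and put $h_t=\ell+\bar p(t)\cdot\theta-\min_{R_U}(\ell+\bar p(t)\cdot\theta)$. Let $\bar\nu$ be a relaxed control with $\int h_t\,d\bar\nu_t=0$, and put $\bar\xi(t)=\int\theta\,d\bar\nu_t$. Suppose that for some $c>0$ and all $t,w$,
\begin{equation}\label{eq:growth}
h_t(w)\ge c\,\dist\big(\theta(w)-\bar\xi(t),\R e\big)^2 .
\end{equation}
Then for every sufficiently small horizon $\tau$ there are test costs $\bar G,\bar K$ with the following property. Let $u$ be an ordinary extremal on $[0,\tau]$ for data $(f_0,G,K)$ with
\[
\|K-\bar K\|_{d+10}+\sup_t\|G-\bar G\|_{d+10}\le\eps\le1 .
\]
Write $\theta(u)-\bar\xi=\dot y\,e+z$ with $z\perp e$ and $y(0)=0$, and define $\cY,\cZ\ge0$ by
\[
\cY^2=y(\tau)^2+\frac1\tau\int_0^\tau y^2\,dt,\qquad\cZ^2=\tau\int_0^\tau|z|^2\,dt .
\]
Then $\cY+\cZ\le C\eps$. If $\eps=0$, then $\theta(u(t))=\bar\xi(t)$ and $h_t(u(t))=0$ a.e.
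\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\tau$, $\eps$ or $u$.

\emph{Step 1: the costs.} Let $\bar L$ and $\bar f$ be the generator and state of $\bar\nu$, and put $B_{n+1}=E^2$. By \eqref{eq:indep} there are $\varphi_1,\dots,\varphi_{n+1}\in C_c^\infty(O)$ with $\ip{f_0}{B_i\varphi_j}=\delta_{ij}$. The matrix $\ip{\bar f(t)}{B_i\varphi_j}$ is Lipschitz in $t$. Inverting it on a fixed interval $[0,\tau_0]$ gives Lipschitz maps $\psi_j(t)$ into the span of the $\varphi_i$ with $\ip{\bar f(t)}{B_i\psi_j(t)}=\delta_{ij}$. For $\tau\le\tau_0$ set
\[
\bar q=\sum_{j=1}^n\bar p_j\psi_j+\Big(2-\frac t\tau\Big)\psi_{n+1},\qquad\bar K=\bar q(\tau),\qquad\bar G=-\partial_t\bar q-\bar L\bar q .
\]
These are test costs, $\bar q$ is the adjoint of $\bar\nu$, and $\ip{\bar f}{B_j\bar q}=\bar p_j$ for $j\le n$. In every Sobolev norm, $\bar q=O(1)$, $\partial_t\bar q=O(1/\tau)$ and $\bar G=\psi_{n+1}/\tau+O(1)$. In particular
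\begin{equation}\label{eq:second}
\ip{\bar f(\tau)}{E^2\bar K}=1,\qquad\ip{\bar f}{E^2\bar G}=1/\tau+O(1).
\end{equation}

\emph{Step 2: Goh's transformation.} Let $f,q,p$ correspond to $u$, whose generator is $L=\bar L+\dot yE+z\cdot B$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\int_0^\tau|y|\le\tau\cY,\qquad\int_0^\tau|z|\le\cZ,\qquad\int_0^\tau|y||z|\le\cY\cZ .
\end{equation}
Define $g_1=f-\bar f-yE^*\bar f$ and $g_2=q-\bar q-(y(\tau)-y)E\bar q$. Then $g_1(0)=0$ and $g_2(\tau)=K-\bar K$. The source terms containing $\dot y$ cancel, leaving
\begin{align*}
\partial_tg_1-L^*g_1&=y\,(L^*E^*-E^*\bar L^*)\bar f+(z\cdot B)^*\bar f,\\
-\partial_tg_2-Lg_2&=(y(\tau)-y)(LE\bar q+E\partial_t\bar q)+(z\cdot B)\bar q+G-\bar G .
\end{align*}
Since $\bar f$ is bounded in $H^{-d}$, proposition \ref{prop:wp} and \eqref{eq:cs} give
\[
\|g_1\|_{-d-4}\le C(\tau\cY+\cZ),\qquad\|g_2\|_{d+10}\le C(\cY+\cZ+\eps).
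\]
Put $\omega(t)=|y(t)|+\cY+\cZ+\eps$, which is bounded. It follows that $q$ is bounded in $H^{d+10}$ and that
\begin{equation}\label{eq:close}
\|f-\bar f\|_{-d-4}+\|q-\bar q\|_{d+10}+|p-\bar p|\le C\omega(t).
\end{equation}

\emph{Step 3: the switching function.} Let $\phi=e\cdot(p-\bar p)=\ip f{Eq}-\ip{\bar f}{E\bar q}$. Since $[E,E]=0$, \eqref{eq:comm} gives
\[
\dot\phi=\ip f{[\bar L,E]q}-\ip{\bar f}{[\bar L,E]\bar q}+\ip f{[z\cdot B,E]q}-\ip f{E(G-\bar G)}-\ip{f-\bar f}{E\bar G}.
\]
The last pairing equals $y\ip{\bar f}{E^2\bar G}+\ip{g_1}{E\bar G}$. Similarly, at $t=\tau$,
\[
\phi=y\ip{\bar f}{E^2\bar K}+\ip{g_1}{E\bar K}+\ip f{E(K-\bar K)}.
\]
By \eqref{eq:second} and step 2,
\[
\dot\phi=-\frac y\tau+O\Big(\omega+|z|+\frac\cZ\tau\Big),\qquad\phi(\tau)=y(\tau)+O(\tau\cY+\cZ+\eps).
\]
Integrating by parts and using \eqref{eq:cs}, we obtain
\begin{equation}\label{eq:coerc}
\int_0^\tau\phi\,\dot y\,dt=\phi(\tau)y(\tau)-\int_0^\tau\dot\phi\,y\,dt\ge\cY^2-C\cY(\tau\cY+\cZ+\eps).
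\end{equation}

\emph{Step 4: the minimum condition.} Since $u$ is an extremal, $\ell(u)+p\cdot\theta(u)\le\int\ell\,d\bar\nu_t+p\cdot\bar\xi$. Equivalently,
\begin{equation}\label{eq:mono}
h_t(u)+\phi\,\dot y+(p-\bar p)\cdot z\le0\quad\text{a.e.}
\end{equation}
Integrate this and use \eqref{eq:growth} and \eqref{eq:cs}--\eqref{eq:coerc}:
\[
\cY^2+\frac c\tau\cZ^2\le C(\tau\cY^2+\cY\cZ+\cZ^2)+C\eps(\cY+\cZ).
\]
For small $\tau$, Young's inequality absorbs the first term on the right, and $\cY+\cZ\le C\eps$ follows. If $\eps=0$, then $y$ and $z$ vanish, and \eqref{eq:mono} gives $h_t(u)=0$.
\end{proof}

The next two lemmas supply the hypotheses of lemma \ref{lem:rigid}. They are proved in the appendix.

\begin{lemma}\label{lem:edge}
Assume (H1), and suppose that $\ell_1+r\cdot\rho^1$ is not convex for some $r\in\R^k$. Then there are $\bar p\in\R^n$, points $w^\pm\in R_U$ differing only in their first coordinates, and $\bar s\in(w_1^-,w_1^+)$, such that $h=\ell+\bar p\cdot\theta-\min(\ell+\bar p\cdot\theta)$ has the following properties. It vanishes at $w^\pm$, it is positive where $w_1=\bar s$, and $h(w)\ge c\,\dist(\theta(w),\mathcal L)^2$ for some $c>0$, where $\mathcal L$ is the line through $\theta(w^\pm)$.
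\end{lemma}

\begin{lemma}\label{lem:f0}
Assume (H1) and (H2). If $w^\pm\in R_U$ differ in exactly one coordinate and $e=\theta(w^+)-\theta(w^-)$, then some probability density $f_0\in C_c^\infty(O)$ satisfies \eqref{eq:indep}.
\end{lemma}

\begin{proof}[Proof of theorem \ref{thm:main}]
Theorems \ref{thm:exist} and \ref{thm:lip} give (A1)$\Rightarrow$(A2)$\Rightarrow$(A3) and (B1)$\Rightarrow$(B2)$\Rightarrow$(B3).

Suppose that (A1) fails. Then $\ell_i+r\cdot\rho^i$ is nonconvex for some $i$ and $r$. Indeed, if $\ell_i$ is nonconvex we take $r=0$. If $\rho^i$ is not affine, we take a large multiple of a vector $r$ for which $r\cdot\rho^i$ is nonconvex. Relabel so that $i=1$ and apply lemma \ref{lem:edge}. Let $\bar\nu_t$ be the probability measure on $\{w^-,w^+\}$ under which $w_1$ has mean $\bar s$, and take $e$ and $f_0$ from lemma \ref{lem:f0}. Lemma \ref{lem:rigid}, with constant $\bar p$ and $\eps=0$, gives test data for which every ordinary extremal has $u_1=\bar s$ and $h(u)=0$. These two conditions are incompatible, so (A3) fails.

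Now assume (B3). Then (A3) holds, and hence so does (A1). By (H2), $\theta$ is affine. Suppose that $\ell$ is not strongly convex; after relabeling, $\ell_1$ is not. Then there are interior points $s_j<s_j'$ and subgradients $\lambda_j\in\partial\ell_1(s_j)$, $\lambda_j'\in\partial\ell_1(s_j')$ with
\[
0\le\lambda_j'-\lambda_j\le2^{-j}(s_j'-s_j),\qquad j\ge1 .
\]
The $\lambda_j$ are bounded, so along a subsequence we also have $|\lambda_{j+1}-\lambda_j|\le2^{-j}$.

On $[2^{-j},2^{1-j}]$ let $\lambda(t)$ be piecewise linear, starting at $\lambda_{j+1}$ and ending at $\lambda_j$. In between, let it alternate $\lceil1/(s'_j-s_j)\rceil$ times between plateaus of heights $\lambda_j$ and $\lambda_j'$. The distance travelled is $O(2^{-j})$, so we can make $\lambda$ Lipschitz on $[0,1]$. Let $\bar u_1(t)$ minimize $\ell_1(s)-\lambda(t)s$, choosing $s_j$ and $s_j'$ on the respective plateaus and the smallest minimizer elsewhere. Then $\bar u_1$ is measurable and has essential variation at least $1$ on each $[2^{-j},2^{1-j}]$.

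For $i\ge2$, let the constant $\bar u_i$ minimize $\ell_i(s)-s^2$. Then $\ell_i(s)-2\bar u_is$ exceeds its value at $\bar u_i$ by at least $(s-\bar u_i)^2$. With $\bar p=(-\lambda(t),-2\bar u_2,\dots,-2\bar u_m,0)$ we therefore have
\[
h_t(\bar u(t))=0,\qquad h_t(w)\ge\sum_{i\ge2}(w_i-\bar u_i)^2 .
\]
Since $\theta$ is affine, \eqref{eq:growth} holds for $\bar\nu_t=\delta_{\bar u(t)}$ and $e=\theta(w^+)-\theta(w^-)$, where $w^\pm$ are any two points differing only in the first coordinate. Lemmas \ref{lem:f0} and \ref{lem:rigid} give test data on some $[0,\tau]$ whose only ordinary extremal is $\bar u$. It has infinite variation, which contradicts (B3).
\end{proof}

Some structural assumption is needed in theorem \ref{thm:main}, because second order conditions can force existence without (A1). The proof of the following is also in the appendix.

\begin{proposition}\label{prop:exc}
In each of the following cases (A1) fails, yet $J$ attains its minimum on $U_\infty$ for every $T$ and all test data.
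\begin{itemize}
\item[(a)] $O=\R$, $R_U=[-1,1]$, $L_w=w\partial_x+w^2\partial_x^2$ and $\ell(w)=w^2$.
\item[(b)] $a=0$, the drift equals \eqref{eq:sir} on $O=\{S,I>0,\ S+I<b/\delta\}$, and $\ell(w)=w_1+(|w-w^0|^2-\varrho^2)^2$, where $\varrho>0$ and the ball $|w-w^0|\le\varrho$ lies in $R_U$.
\end{itemize}
\end{proposition}

In (a) only the last clause of (H2) is violated, and in (b) only the separability of $\ell$.

\section{Results for the SIR model}\label{sec:results}

Let $\Omega=\{S,I>0,\ S+I<N\}$ with $N\ge b/\delta$, and let the drift equal \eqref{eq:sir} near $\overline\Omega$. Let $R_U=[0,\alpha_{\max}]\times[0,v_{\max}]\times[0,\eta_{\max}]$ with $\alpha_{\max}\le1$. For $\beta_1,\beta_2\ge0$ and continuous $\rho\ge0$, take
\[
a=\tfrac12\kappa^2\rho(\alpha)\,\chi(x)^2S^2I^2\,\mathrm{Id},\qquad\ell(w)=\beta_1|w|_1+\tfrac{\beta_2}2|w|^2 .
\]
Here $\chi\in C_c^\infty(\R^2)$ equals $1$ on a nonempty open set $O\subset\Omega$. For $\kappa>0$, (H1) and (H2) hold, since each $F_iF_i^T$ has rank one on $O$.

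If the variance is proportional to the contact rate, so that $\rho=1-\alpha$, an optimal control exists for all data of order $0$. It is Lipschitz if $\beta_2>0$ and the data have order $3$. For the pure $L^1$ cost $\beta_2=0$, the proof of theorem \ref{thm:main} gives a horizon and test data whose unique optimal control has infinite variation.

The simulations of \cite{PR} use $\rho=(1-\alpha)^2$ and a truncated Gaussian initial density, with zero flux on a square in place of our cutoff. For this $\rho$ we can treat every horizon.

\begin{theorem}\label{thm:sir}
Let $\rho=(1-\alpha)^2$ and $T>0$.
\begin{itemize}
\item[(a)] Given data of order $3$, there is $C$, independent of $\kappa\in[0,1]$, $\beta_1$ and $\beta_2$, such that the conclusions of theorem \ref{thm:lip} hold whenever $\beta_2>C\kappa^2$.
\item[(b)] Let $\kappa>0$ and $\beta_1,\beta_2\ge0$. Let $f_0$ be a probability measure with density $c_0e^{-c_1|x-x_0|^2}$ on $O$, where $c_0,c_1>0$. Then there is a nonempty open set of costs $(G,K)\in C^1([0,T];H^{12})\times H^{12}$ for which no $u\in U_\infty$ satisfies \eqref{eq:PMP}. For these costs $J$ has no minimizer on $U_\infty$, and for every $M$ all minimizers over $U_M$ violate \eqref{eq:PMP}.
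\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is theorem \ref{thm:lip}, since $\Gamma=O(\kappa^2)$ and we may take $\mu=\beta_2$. For (b), put $w^-=0$, $w^+=(\alpha_{\max},0,0)$ and
\[
\bar\nu_t=\tfrac12(\delta_{w^-}+\delta_{w^+}),\qquad e=\tfrac12\big(\theta(w^+)-\theta(w^-)\big),\qquad
\bar p=\big(\alpha_{\max}-2-\beta_1-\beta_2,\,1,\,1,\,-1-\tfrac{\beta_2}2\big).
\]
Then
\[
h(w)=\alpha(\alpha_{\max}-\alpha)+(1+\beta_1)(v+\eta)+\tfrac{\beta_2}2(v^2+\eta^2).
\]
The distance in \eqref{eq:growth} is bounded and is at most $\alpha(\alpha_{\max}-\alpha)+v+\eta\le h(w)$, so \eqref{eq:growth} holds. On $O$, the five distributions in \eqref{eq:indep} are $f_0$ times polynomials. Since $e_4\ne0$, their leading terms are nonzero multiples of
\[
SI(S-I),\quad S^2,\quad I^2,\quad S^2I^2|x|^2,\quad S^4I^4|x|^4 .
\]
Thus \eqref{eq:indep} holds and lemma \ref{lem:rigid} applies. We keep the notation of its proof. Because $\bar\nu$ and $\bar p$ are constant, $\bar G$ is smooth in $t$. Put $D=[\bar L,E]$. By \eqref{eq:second} we can fix $\tau<T$ so small that the lemma holds and
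\begin{equation}\label{eq:LC}
\ip{\bar f}{E^2\bar G-[E,D]\bar q}\ge3\quad\text{on }[0,\tau].
\end{equation}

We claim that for small $\eps$ there is no ordinary extremal on $[0,\tau]$ for costs as in the lemma that also satisfy $\sup_t\|\partial_t(G-\bar G)\|_{12}\le\eps$. Suppose that $u$ is one. Below, $o(1)$ refers to $\eps\to0$ and is uniform in $t$, $u$ and the costs. Since $\dot y$ is bounded and $\cY\le C\eps$, we have $y=o(1)$. So the left side of \eqref{eq:close} is $o(1)$, and in particular $\phi=o(1)$.

For small $\eps$ the Hamiltonian is therefore strictly concave in $\alpha$ and strictly increasing in $v$ and $\eta$. Hence $u(t)\in\{w^-,w^+\}$ a.e. This means that $z=0$ and $\dot y=\pm1$, and \eqref{eq:mono} gives $\dot y\phi\le0$.

By \eqref{eq:comm}, $\dot\phi=\ip f{Dq-EG}$. This is Lipschitz, and $\ddot\phi=Q_0-\dot y\,Q_1$, where
\[
Q_0=\ip f{[\bar L,D]q-DG-\bar LEG-E\partial_tG},\qquad Q_1=\ip f{E^2G-[E,D]q}.
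\]
Evaluated at $(\bar f,\bar q,\bar G)$, the expression $Q_0$ is the second derivative of the constant $e\cdot\bar p$. Hence $Q_0=o(1)$, while $Q_1\ge3-o(1)$ by \eqref{eq:LC}. So $-\dot y\,\ddot\phi\ge1$ a.e.

Since $\ddot\phi=0$ a.e.\ on $\{\phi=0\}$, that set is null. Thus $-\dot y=\operatorname{sgn}\phi$ a.e., and Kato's inequality gives $|\phi|''\ge(\operatorname{sgn}\phi)\,\ddot\phi\ge1$ in distributions. It follows that $|\phi(0)|+|\phi(\tau)|\ge\tau^2/4$. This contradicts $\phi=o(1)$ and proves the claim.

To pass to the horizon $T$, extend $\bar G$ smoothly to $[0,T]$. For $\tau'\in(\tau,T)$ choose a smooth $\vartheta:[0,T]\to[0,1]$ equal to $1$ on $[0,\tau]$ and to $0$ on $[\tau',T]$. Set $G=\vartheta\bar G-\dot\vartheta\bar K$ and $K=0$. For any control, $q-\vartheta\bar K$ solves the adjoint equation with zero terminal value and source $\vartheta(\bar G+L\bar K)$. Hence $\|q(\tau)-\bar K\|_{12}\le C(\tau'-\tau)$, uniformly in the control. Choose $\tau'$ so that this is below $\eps/2$.

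An extremal on $[0,T]$ restricts to an extremal on $[0,\tau]$ with terminal cost $q(\tau)$. By proposition \ref{prop:wp} and the claim, there is no ordinary extremal for any costs near $(G,0)$. The last assertions follow from theorem \ref{thm:exist}.
\end{proof}

\begin{remark}
Choose $\chi$ vanishing for $S+I\ge N$, and $f_0\in C_c^\infty(\Omega)$. Then $\overline\Omega$ is invariant, $f$ is smooth in $x$ and supported in $\overline\Omega$, and $a=0$ on $\partial\Omega$. So $f$ and $q$ satisfy the zero flux conditions of \cite{PR}, and part (b) contradicts \cite[Theorem 3.2]{PR} under the hypotheses stated there. Theorem \ref{thm:lip} restores that conclusion for large $M$ under additional hypotheses.
\end{remark}

\section{Conclusions \& Future Work}\label{sec:concl}

Under (H1) and (H2), the variation bound can be dropped from the existence theorem for all horizons and data exactly when the diffusion is affine in the control and the control cost is convex. A large bound is compatible with the minimum principle, for all horizons and regular data, exactly when the cost is also strongly convex. The choice between noise amplitudes proportional to $1-\alpha$ and to $\sqrt{1-\alpha}$ thus decides whether an optimal policy always exists.

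Our counterexamples use specially constructed costs. They do not decide whether the three scenarios computed in \cite{PR} have optimal controls without the bound. Reflecting boundaries are covered only by remark \ref{rem:ell}. Finally, we do not know the exact criterion for existence without (H1) and (H2). Proposition \ref{prop:exc} suggests that it involves products and commutators of the operators $B_j$.

\begin{thebibliography}{99}
\bibitem{AD} \c S.-L. Ani\c ta and L. Di Persio, \emph{A nonlocal stochastic optimal control with elliptic-type smoothing}, arXiv:2610.10029.
\bibitem{ABK} M. S. Aronna, J. F. Bonnans and A. Kr\"oner, \emph{Optimal control of infinite dimensional bilinear systems: application to the heat and wave equations}, Math. Program., 168 (2018).
\bibitem{AT} M. S. Aronna and F. Tr\"oltzsch, \emph{First and second order optimality conditions for the control of Fokker-Planck equations}, ESAIM Control Optim. Calc. Var., 27 (2021).
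\bibitem{BB} T. Breitenbach and A. Borz\`i, \emph{The Pontryagin maximum principle for solving Fokker-Planck optimal control problems}, Comput. Optim. Appl., 76 (2020).
\bibitem{Bru} P. Brunovsk\'y, \emph{On the necessity of a certain convexity condition for lower closure of control problems}, SIAM J. Control, 6 (1968).
\bibitem{CPSA} R. Chertovskih, N. Pogodaev, M. Staritsyn and A. P. Aguiar, \emph{Optimal control of diffusion processes: $\infty$-order variational analysis and numerical solution}, arXiv:2403.01945.
\bibitem{ED} R. El Mezegueldy and Z. Dardour, \emph{Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness}, arXiv:2611.23098.
\bibitem{Fil} A. F. Filippov, \emph{On certain questions in the theory of optimal control}, J. SIAM Control Ser. A, 1 (1962).
\bibitem{GGK} M. Gerencs\'er, I. Gy\"ongy and N. Krylov, \emph{On the solvability of degenerate stochastic partial differential equations in Sobolev spaces}, Stoch. Partial Differ. Equ. Anal. Comput., 3 (2015); arXiv:1404.4401.
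\bibitem{Goh} B. S. Goh, \emph{Necessary conditions for singular extremals involving multiple control variables}, SIAM J. Control, 4 (1966).
\bibitem{Hag} W. W. Hager, \emph{Lipschitz continuity for constrained processes}, SIAM J. Control Optim., 17 (1979).
\bibitem{PR} C. Parkinson and S. Roy, \emph{A Fokker-Planck framework for control of epidemics}, arXiv:2601.20181.
\bibitem{PR2} C. Parkinson and S. Roy, \emph{Optimal feedback control of the Fokker-Planck equation for an SIRS epidemic model}, arXiv:2611.08708.
\bibitem{Pog} N. Pogodaev, \emph{Optimal control of continuity equations}, NoDEA Nonlinear Differential Equations Appl., 23 (2016).
\bibitem{Sho} R. E. Showalter, \emph{Monotone Operators in Banach Space and Nonlinear Partial Differential Equations}, American Mathematical Society, 1997.
\bibitem{Sus} H. J. Sussmann, \emph{A weak regularity theorem for real analytic optimal control problems}, Rev. Mat. Iberoamericana, 2 (1986).
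\bibitem{War} J. Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, 1972.
\end{thebibliography}

\section*{Appendix: Proofs Deferred from Section 4}

\begin{proof}[Proof of lemma \ref{lem:edge}]
Choose an interior point $\bar s$ at which $\ell_1+r\cdot\rho^1$ lies strictly above its convex envelope. Write $\theta=(w_1,\theta')$, and let $\mathcal P$ be the set of probability measures on $R_U$ under which $w_1$ has mean $\bar s$. For $\pi\in\R^{n-1}$ define the Lipschitz functions
\[
\Phi(\pi)=\min_{\nu\in\mathcal P}\int(\ell+\pi\cdot\theta')\,d\nu,\qquad\Phi_0(\pi)=\min_{w_1=\bar s}\big(\ell(w)+\pi\cdot\theta'(w)\big).
\]
By separability, $\Phi<\Phi_0$ at $\pi^0=(0,r)$. Let $\pi$ minimize $\Phi+A|\cdot-\pi^0|^2$. Then $|\pi-\pi^0|=O(1/A)$, so we may fix $A>0$ with $\Phi(\pi)<\Phi_0(\pi)$.

With $\xi'=2A(\pi^0-\pi)$, minimality gives $\Phi(\pi+\zeta)\ge\Phi(\pi)+\zeta\cdot\xi'-A|\zeta|^2$ for all $\zeta$. Bounding the left side by means of any $\nu\in\mathcal P$ and optimizing in $\zeta$, we find
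\begin{equation}\label{eq:prox}
\int(\ell+\pi\cdot\theta')\,d\nu-\Phi(\pi)\ge\frac1{4A}\Big|\int\theta'\,d\nu-\xi'\Big|^2 .
\end{equation}
The minimum defining $\Phi(\pi)$ is a finite convex function of the prescribed mean. Let $-\lambda$ be a subgradient at $\bar s$. Then
\[
h(w):=\ell(w)+\lambda(w_1-\bar s)+\pi\cdot\theta'(w)-\Phi(\pi)\ge0,
\]
and the left side of \eqref{eq:prox} is $\int h\,d\nu$. A minimizing $\nu$ is carried by $Z=\{h=0\}$. So $h$ has the required form, with $\bar p=(\lambda,\pi)$.

Since $\Phi(\pi)<\Phi_0(\pi)$, $h$ is positive where $w_1=\bar s$. Hence $Z$ has points on both sides of that hyperplane. By separability $Z$ is a product set, so it contains points $w^\pm$ as in the statement. Applying \eqref{eq:prox} to the measure in $\mathcal P$ carried by $w^\pm$ shows that $(\bar s,\xi')\in\mathcal L$.

Finally, there is a fixed $\vartheta>0$ such that, for every $w\in R_U$, the measure $\vartheta\delta_w$ can be completed to some $\nu\in\mathcal P$ by adding masses at $w^\pm$. The distance from $\int\theta\,d\nu$ to $\mathcal L$ is then $\vartheta\dist(\theta(w),\mathcal L)$. By \eqref{eq:prox}, $\vartheta h(w)\ge\frac{\vartheta^2}{4A}\dist(\theta(w),\mathcal L)^2$.
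\end{proof}

\begin{proof}[Proof of lemma \ref{lem:f0}]
By (H2), $B_1,\dots,B_n$ are linearly independent on $O$. Let $w^\pm$ differ in the $i$th coordinate. If $\rho(w^+)\ne\rho(w^-)$, then $E$ has order two on $O$ and $E^2$ has order four. Otherwise $\rho^i$ is not injective, and the principal part of $E^2$ is a nonzero multiple of $F_iF_i^T:\nabla^2$. In both cases $B_{n+1}=E^2$ lies outside the span of $B_1,\dots,B_n$.

So for $c\in\R^{n+1}\setminus\{0\}$, the operator $P_c=\sum_jc_jB_j^*$ has a nonzero coefficient somewhere in $O$. Let $O_c$ be the open set of such points. By compactness of the unit sphere, every $O_c$ has measure greater than some fixed $\eps>0$.

Among nonnegative $g\in C_c^\infty(O)$ whose support has measure less than $\eps$, choose one minimizing the dimension of $\mathcal K(g)=\{c:P_cg=0\}$. Suppose that $0\ne c\in\mathcal K(g)$. The set $O_c\setminus\operatorname{supp}g$ contains arbitrarily small balls. Each supports a test function $g'\ge0$ with $P_cg'\ne0$, because nonnegative test functions span all test functions. The supports are disjoint, so $\mathcal K(g+g')=\mathcal K(g)\cap\mathcal K(g')$ has smaller dimension. This is a contradiction. Thus $\mathcal K(g)=\{0\}$, and we take $f_0=g/\int g$.
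\end{proof}

\begin{proof}[Proof of proposition \ref{prop:exc}]
Let $\nu$ minimize $J$ over $\cR$, and put $\xi(t)=\int\theta\,d\nu_t$. Let $\hat\ell(\xi)$ be the least mean of $\ell$ among probability measures under which $\theta$ has mean $\xi$. By measurable selection, every measurable path in the convex hull of $\theta(R_U)$ is realized by a relaxed control with running control cost $\hat\ell$. In particular $\int\ell\,d\nu_t=\hat\ell(\xi(t))$ a.e. By theorem \ref{thm:exist}(c), $\xi(t)$ minimizes $\hat\ell(\xi)+p(t)\cdot\xi$ for a.e.\ $t$.

In case (a), let $\mathcal C=\{\xi_1^2<\xi_2\le1\}$ and $V=\R\times\{0\}$; here $\hat\ell=\xi_2$. In case (b), let $\mathcal C$ be the open ball and $V=\R^3$; here $\hat\ell=\xi_1$ on $\mathcal C$. In both cases, any attainable $\xi\notin\mathcal C$ equals $\theta(w)$ for some $w$ with $\ell(w)=\hat\ell(\xi)$. So it suffices to show that $\xi(t)\notin\mathcal C$ a.e.

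Otherwise there are $\eps>0$ and a set $\mathcal T\subset(0,T)$ of positive measure on which the minimum condition holds and $\xi(t)+e\in\mathcal C$ for all $e\in V$ with $|e|\le\eps$. The function $\hat\ell(\xi)+p(t)\cdot\xi$ is affine on $\mathcal C$, so it is constant under these perturbations.

Let $t_0\in\mathcal T$ be a density point, and let $\zeta:[0,1]\to V$ be $\eps$-Lipschitz with $\zeta(0)=0$. On $[t_0,t_0+\tau]$ add $e_\tau(t)=1_{\mathcal T}(t)\,\dot\zeta((t-t_0)/\tau)$ to $\xi$. On this interval the new state satisfies
\[
f_\tau(t)-f(t)=\int_{t_0}^t(e_\tau(t')\cdot B)^*f(t_0)\,dt'+O(\tau^2)\quad\text{in }L^2 .
\]
By \eqref{eq:incr}, $\int_{t_0}^{t_0+\tau}\ip{f_\tau-f}{(e_\tau\cdot B)q}\,dt\ge0$. Divide by $\tau^2$ and let $\tau\to0$ to get
\[
\int_0^1Q(\zeta,\dot\zeta)\,dt\ge0,\qquad Q(e,e')=\ip{f(t_0)}{(e\cdot B)(e'\cdot B)q(t_0)} .
\]
Straight paths show that $Q(e,e)\ge0$ on $V$. Closed loops, run in both directions, show that $Q$ is symmetric on $V$; this is Goh's condition \cite{Goh}.

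In case (a), $B_1^2=B_2$, so $p_2(t_0)\ge0$. But $\xi_2(t_0)$ can be decreased within $\mathcal C$, so the minimum condition gives $1+p_2(t_0)\le0$, a contradiction. In case (b), $f$ is supported in the invariant set $\overline O$, where $[B_1,B_2+B_3]=B_1$. Symmetry of $Q$ gives $p_1(t_0)=0$, whereas the minimum condition gives $p_1(t_0)=-1$, again a contradiction.
\end{proof}

\end{document}
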